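# Asynchronous Stochastic ADMMs for Nonconvex Optimization under Sample-Dependent Delays

Claude

*Autonomous unpublished manuscript*

## Abstract

Asynchronous stochastic ADMM solves nonconvex problems with several nonsmooth penalties while gradients are still in transit. Its known guarantees are governed by the largest delay. We let the delay depend on the sample and on the query point, and assume only a bound $D$ on its distribution. We propose two methods that count a late gradient twice for as long as it was late. For a mean-square smooth sum of $n$ functions with delay bounds $D_1\ge\dots\ge D_n$, we reach an $\epsilon$-approximate stationary point in time

$$O\Big(n+D_1+\big(\sqrt n+\max_j D_j\sqrt{j/n}\big)\,\epsilon^{-1}\Big),$$

and we prove that this is optimal for every list of delay bounds. An online version allows unbounded delays and lost replies. If each component is smooth, the delay parameter falls to at most the mean delay, and our bound is optimal up to the square root of a logarithm. For polynomial delay tails we find the exact exponent of $\epsilon$ under both smoothness assumptions.

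## 1 Introduction

Large models are often trained by a master that keeps updating the parameters while workers compute gradients at earlier iterates. When the model has several nonsmooth penalties, ADMM [Boyd *et al.*, 2011] is a natural choice for the master, since it handles each penalty through its own proximal map. The problem is

$$\min_{x,\,y_1,\dots,y_k}\ f(x)+\sum_{j=1}^k h_j(y_j)\quad\text{s.t.}\quad Ax+\sum_{j=1}^kB_jy_j=c,\tag{1}$$

where $f=\mathbb E f_\xi$ is smooth and nonconvex and each $h_j$ is convex. In the *finite-sum* setting $\xi$ is uniform on $\{1,\dots,n\}$. In the *online* setting it has an arbitrary distribution.

The paper *Asynchronous Distributed Stochastic ADMMs for Nonconvex Optimization* [AsyDS] studies (1) when all delays are at most $\tau$. It states incremental first-order oracle (IFO) complexities $O(\epsilon^{-2})$ and $O(n+n^{2/3}\epsilon^{-1})$, with constants polynomial in $\tau$. Without delays, SPIDER-ADMM improves the orders to $O(\epsilon^{-3/2})$ and $O(n+\sqrt n\,\epsilon^{-1})$ [Huang *et al.*, 2019]. For unconstrained problems, Jiang *et al.* [2026] keep these orders under sample-dependent delays at an additive cost $O(\tau\epsilon^{-1})$. Three **limitations** remain:

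- The largest delay multiplies $\epsilon^{-1}$, even if only one sample in $n$ is slow.
- Analyses based on average or typical delays usually assume that a delay is independent of its sample. This fails when hard examples take longer, or when some data sit behind a slow link.
- To our knowledge, no lower bound identifies which feature of the delay distribution determines the cost in this setting.

**Table 1.** Complexity bounds. IS and MS mean individual and mean-square smoothness, and $D'$ is an independent copy of $D$. The earlier bounds count gradient evaluations. Ours count all time steps, including idle ones. In our online bounds $D$ is capped at the quantile $\theta$ of Theorem 1, and $\tau$ denotes its maximum.

| Method | Problem | Smoothness | Online | Finite sum | Effect of delays |
|---|---|---|---|---|---|
| [AsyDS] | (1) | IS | $\epsilon^{-2}$ | $n+n^{2/3}\epsilon^{-1}$ | factor $\mathrm{poly}(\tau)$ |
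| [Huang *et al.*, 2019] | (1) | IS | $\epsilon^{-3/2}$ | $n+\sqrt n\epsilon^{-1}$ | no delays |
| [Jiang *et al.*, 2026] | $\min f$ | MS | $\epsilon^{-3/2}$ | $n+\sqrt n\epsilon^{-1}$ | $+\,\tau\epsilon^{-1}$ |
| This paper | (1) | MS | $\epsilon^{-3/2}$ | $n+\sqrt n\epsilon^{-1}$ | $+\,\tau+\epsilon^{-1}\sup_u u\sqrt{\mathbb P(D\ge u)}$ |
| This paper | (1) | IS | $\epsilon^{-3/2}$ | $n+\sqrt n\epsilon^{-1}$ | $+\,\tau+\epsilon^{-1}\sqrt{\mathbb E\min(D,D')^2}$ |

### 1.1 Challenges and Contributions

There are two **challenges**:

- Late gradients cannot be discarded freely, because they may be the informative ones. Nor can the master learn which samples are slow, because that set may change with the iterate.
- If late gradients are simply added on arrival, the biases from all time scales can point in the same direction and add up.

Our **contributions** are as follows.

1) We propose two reweighted asynchronous methods, AsyRW-ADMM and AsyRW-ADMM+. Their weights make the errors from different time scales almost orthogonal.
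2) We bound their running times through an *effective delay*, which never exceeds the largest delay and can be polynomially smaller (Theorems 1 and 2).
3) We prove lower bounds for all randomized methods and every delay distribution (Theorem 3). They match the upper bounds under mean-square smoothness.

## 2 Related Works

The closest work is [Jiang *et al.*, 2026]. It adds late corrections to recursive gradient estimators [Nguyen *et al.*, 2017; Fang *et al.*, 2018], and splits the error into a martingale and a sum of missing corrections. We follow its task protocol and this splitting. That paper also allows unbounded delays under a bound on the amount of missing feedback, which then inflates the stochastic term.

For SGD with sample-independent delays, the largest delay can be replaced by the average delay, the number of workers, or a quantile [Cohen *et al.*, 2021; Mishchenko *et al.*, 2022; Attia *et al.*, 2024]. Tyurin *et al.* [2024] study variance reduction on workers of different speeds. Delays correlated with the observation have been studied for bandits, where quantiles and tail exponents control the censoring bias [Manegueu *et al.*, 2020; Lancewicki *et al.*, 2021]. Our timeout plays the same role.

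Several tools are borrowed. Our weights are a form of gradient extrapolation, familiar from optimistic learning with delays [Flaspohler *et al.*, 2021]. Lemma 3 is an almost-orthogonality estimate of a kind standard in harmonic analysis [Stein, 1993]. The ADMM analysis bounds dual steps by primal steps, as in [Hong *et al.*, 2016] and [AsyDS]. The lower bound builds on hidden chains [Woodworth *et al.*, 2018; Carmon *et al.*, 2020; Arjevani *et al.*, 2023]. It takes the blockwise radial map and the weakly biased signs from [Peng *et al.*, 2026].

### 2.1 Notations

Write $y=(y_1,\dots,y_k)$, $h(y)=\sum_jh_j(y_j)$ and $B=[B_1,\dots,B_k]\ne0$. Let $a$ be the smallest eigenvalue of $AA^T$. We fix $q\in[2,\infty]$, with conjugate exponent $q'\in[1,2]$. For a random vector $Z$, $\|Z\|_{L^q}$ is the $L^q$ norm of its Euclidean length. We write $Y\preceq D$ if $\mathbb P(Y>u)\le\mathbb P(D>u)$ for all $u$, and $D\wedge m=\min(D,m)$. The symbols $O$, $\Omega$ and $\gtrsim$ in theorems and proofs hide universal constants.

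## 3 Preliminaries

We use the stationarity measure of [AsyDS].

**Definition 1.** A random point $(x,y,\lambda)$ is an *$\epsilon$-approximate stationary point* of (1) if $\mathbb E\,\mathcal R(x,y,\lambda)\le\epsilon$, where

$$\mathcal R=\|\nabla f(x)-A^T\lambda\|^2+\operatorname{dist}(B^T\lambda,\partial h(y))^2+\|Ax+By-c\|^2 .$$

Time is divided into *ticks*. In each tick the master may issue one task $(\xi;x,x')$, whose reply is the pair $\nabla f_\xi(x),\nabla f_\xi(x')$. In the online setting, $\xi$ is a fresh sample that is independent of the past and hidden from the master. In the finite-sum setting the master chooses $\xi$, and the task goes to a worker that stores this sample.

A task issued in tick $t$ has *delay* $d$ if its reply is first available at the start of tick $t+1+d$. The cost of a run is its number of ticks, so the IFO count is at most twice the cost. The master's own computations are counted separately.

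**Assumption 1.** $\nabla f=\mathbb E\nabla f_\xi$, and $\|\nabla f_\xi(x)-\nabla f_\xi(x')\|_{L^q}\le L\|x-x'\|$ for all $x,x'$.

**Assumption 2** (online setting only)**.** $\|\nabla f_\xi(x)-\nabla f(x)\|_{L^q}\le\sigma$ for all $x$.

**Assumption 3.** Each $h_j$ is proper, closed and convex. The start $(x_0,y_0)$ is feasible, and its objective value exceeds the infimum $F^*$ of (1) by at most $\Delta>0$.

**Assumption 4.** $A$ has full row rank, that is, $a>0$.

**Assumption 5.** There are a random variable $D\in\{0,1,\dots,\infty\}$ and an unknown measurable *deadline* function $\tau(\xi;x,x')$ with the following properties. Each task has delay at most its deadline, and $\tau(\xi;x,x')\preceq D$ for every fixed $x,x'$.

Before its deadline, a reply may be released in any tick, on the basis of everything drawn so far. In the finite-sum setting we take $D$ uniform on a list of integers $D_1\ge\dots\ge D_n\ge0$. Thus $D_j$ bounds the $j$-th largest deadline at each pair of points.

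The smoothness, bounded-gradient and bounded-delay assumptions of [AsyDS] give the case $q=\infty$, $D\equiv\tau$. Those of the bounded-delay theorems in [Jiang *et al.*, 2026] give $q=2$, $D\equiv\tau$. Throughout,

$$K=L\Delta/\epsilon .$$

**Definition 2.** For bounded $D$, the *effective delay* $\mathcal T_q(D)$ is given by

$$\mathcal T_q(D)^2=\sup\ \mathbb E\big[ZZ'\min(Y,Y')^2\big].$$

The supremum is over pairs $(Z,Y)$ of nonnegative random variables with $\|Z\|_{L^q}\le1$ and $Y\preceq D$, and $(Z',Y')$ is an independent copy of $(Z,Y)$. We also set

$$\mathcal W_q(D)=\sup_{u\ge0}\ u\,\mathbb P(D\ge u)^{1/q'} .$$

**Lemma 1.** *Let $D$ be bounded and $p_0=\mathbb P(D=\max D)$. Then*

$$\mathcal W_q(D)\le\mathcal T_q(D)\le\min\Big\{\|D\|_{L^{q'}},\ 2\,\mathcal W_q(D)\big(1+\log\tfrac1{p_0}\big)^{\frac12-\frac1q}\Big\}.$$

*In particular, $\mathcal W_2\le\mathcal T_2\le2\mathcal W_2$. Moreover, $\mathcal T_\infty(D)^2=\mathbb E\min(D,D')^2\le(\mathbb ED)^2$.*

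## 4 Reweighted Asynchronous Stochastic ADMMs

Both methods run $T$ iterations, grouped into epochs of length $m$. Each iteration takes one tick, and extra ticks are spent at the start of each epoch.

**The ADMM step.** Given a parameter $\ell>0$, put $\rho=256\ell/a$ and $\mu=2\rho\|B\|^2$. In iteration $t$ the master holds an estimate $v_t$ of $\nabla f(x_t)$. Starting from $(x_t,y_t,\lambda_t)$, it repeats the sweep

$$\begin{aligned}
y^+&=\operatorname{prox}_{h/\mu}\big(y-\mu^{-1}B^T(\rho(Ax+By-c)-\lambda)\big),\\
x^+&=\arg\min_{x'}\ \langle v_t-A^T\lambda,x'\rangle+\tfrac\ell2\|x'-x_t\|^2+\tfrac\rho2\|Ax'+By^+-c\|^2,\\
\lambda^+&=\lambda-\rho(Ax^++By^+-c).
\end{aligned}\tag{2}$$

The first line splits into $k$ separate proximal maps. The master stops after the first sweep for which

$$P:=\tfrac\mu4\|y^+-y\|^2+\tfrac\rho2\|A(x^+-x)\|^2+\tfrac1\rho\|\lambda^+-\lambda\|^2\le\frac{\epsilon}{2(8\mu+1/\rho)},\tag{3}$$

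and calls the result $(x_{t+1},y_{t+1},\lambda_{t+1})$. The first multiplier is $\lambda_0=(AA^T)^{-1}Av_0$.

**The weights.** Suppose a vector is *due* at iteration $t'$ and is first available at iteration $t'+d$. We call $d$ its *lag*, with $d=0$ if it arrives early. Its weight at iteration $t$ is

$$W(t)=\begin{cases}0,&t<t'+d,\\2,&t'+d\le t<t'+2d,\\1,&t\ge t'+2d.\end{cases}\tag{4}$$

The master therefore adds the vector twice on arrival and subtracts it once $d$ iterations later.

Iteration $j$ ends by issuing a task $(\xi_j;x_{j+1},x_j)$ with a fresh random sample. The correction $g_j=\nabla f_{\xi_j}(x_{j+1})-\nabla f_{\xi_j}(x_j)$ is due at iteration $j+1$. With $t_0=m\lfloor t/m\rfloor$, the estimate is

$$v_t=G_t+\sum_{j=t_0}^{t-1}W_j(t)\,g_j ,\tag{5}$$

where $G_t$ estimates $\nabla f(x_{t_0})$. The two methods differ in how they form $G_t$.

### 4.1 AsyRW-ADMM for Online Problems

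**Algorithm 1 (AsyRW-ADMM).** Input: batch size $b$, timeout $\theta$, $\ell$ and $T$. Set $m=b+\theta$. For $t=0,\dots,T-1$:

1. If $m$ divides $t$:
   - Issue one task at $(x_t,x_t)$ and idle for $\theta$ ticks. Repeat until a task is answered within its own waiting period, and call its gradient $\hat g$.
   - Issue $b$ tasks at $(x_t,x_t)$ and idle for $\theta$ ticks. Replace each missing gradient by $\hat g$. Use the average of the $b$ vectors as $G_t$ throughout the epoch.
2. Form $v_t$ by (5), perform the ADMM step, and issue $(\xi_t;x_{t+1},x_t)$.

Output $(x_t,y_t,\lambda_t)$ for a uniformly random $t\in\{1,\dots,T\}$.

### 4.2 AsyRW-ADMM+ for Finite Sums

Waiting for an exact gradient would cost the largest delay in every epoch. The second method waits only once, and afterwards applies the weights (4) to the full-gradient updates too.

**Algorithm 2 (AsyRW-ADMM+).** Input: $\ell$ and $T$. Set $m=n$. Request all $n$ gradients at $x_0$ and wait for them. For $t=0,\dots,T-1$:

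1. If $t=sn$ with $s\ge1$, issue $(i;x_{sn},x_{(s-1)n})$ for $i=1,\dots,n$, and then idle for $n$ ticks. The vectors $\gamma_{s,i}=\frac1n\big(\nabla f_i(x_{sn})-\nabla f_i(x_{(s-1)n})\big)$ are due at iteration $sn$.
2. Set $G_t=\nabla f(x_0)+\sum_{1\le s\le t/n}\sum_{i=1}^nW_{s,i}(t)\,\gamma_{s,i}$.
3. Form $v_t$ by (5), perform the ADMM step, and issue $(\xi_t;x_{t+1},x_t)$ with $\xi_t$ uniform.

The output is chosen as in Algorithm 1.

## 5 Convergence Analysis

Let $e_t=v_t-\nabla f(x_t)$ and $s_t=x_{t+1}-x_t$. Sums over $t$ run from $0$ to $T-1$ unless stated otherwise. Proofs are in Appendix A, and we have not optimized the constants.

**Lemma 2.** *Let $\ell\ge4L$ and $T=\lceil576\,\ell\Delta/\epsilon\rceil$. Suppose the $e_t$ are square integrable and*

$$\sum_t\mathbb E\|e_t\|^2\le\frac{\ell^2}{49}\sum_t\mathbb E\|s_t\|^2+\frac{T\epsilon}{2000}.\tag{6}$$

*Then the output is an $\epsilon$-approximate stationary point. The expected number of sweeps is $O\big(T(1+\|B\|^2/a+a/\ell^2)\big)$.*

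The weight (4) differs from the ideal weight $\mathbf 1_{t\ge t'}$ by

$$\psi_{t',d}=-\mathbf 1_{[t',\,t'+d)}+\mathbf 1_{[t'+d,\,t'+2d)} .$$

This function sums to zero over time, which lets the errors of different time scales add in squares. Let $\mathcal I_l$ be the partition of $\mathbb Z$ into intervals $[j2^l,(j+1)2^l)$.

**Lemma 3.** *For any finite family of vectors $g_i$ and integers $t_i$ and $d_i\ge0$,*

$$\sum_{t\in\mathbb Z}\Big\|\sum_i\psi_{t_i,d_i}(t)g_i\Big\|^2\le400\sum_{l\ge0}2^l\sum_{I\in\mathcal I_l}\Big(\sum_{i:\ t_i\in I,\ d_i\ge2^l}\|g_i\|\Big)^2 .$$

**Lemma 4.** *Both algorithms satisfy*

$$\sum_t\mathbb E\|e_t\|^2\le3\sum_t\mathbb E\|G_t-\nabla f(x_{t_0})\|^2+5000L^2\big(m+\mathcal T_q(D\wedge m)^2\big)\sum_t\mathbb E\|s_t\|^2 .$$

### 5.1 Convergence Analysis of AsyRW-ADMM

For $b\ge4$, define the quantile

$$\theta(b)=\min\{u\in\{0,1,\dots\}:\ \mathbb P(D>u)\le b^{-q'/2}\},$$

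with $\theta(b)=\infty$ if there is no such $u$.

**Lemma 5.** *If $\theta=\theta(b)<\infty$, Algorithm 1 satisfies $\mathbb E\|G_t-\nabla f(x_{t_0})\|^2\le26\sigma^2/b$.*

**Theorem 1.** *Let Assumptions 1–5 hold. Set $b=4+\lceil2\cdot10^5\sigma^2/\epsilon\rceil$, and suppose $\theta=\theta(b)$ is finite. Set $\ell=1000L\big(\sqrt b+\mathcal T_q(D\wedge\theta)\big)$ and choose $T$ as in Lemma 2. Then Algorithm 1 returns an $\epsilon$-approximate stationary point, and its expected number of ticks is*

$$O\Big(b+\theta+K\big(\sqrt b+\mathcal T_q(D\wedge\theta)\big)\Big).$$

**Remark 1.** If each $f_\xi$ is $L$-smooth and $\|\nabla f_\xi\|\le\delta$, as in [AsyDS], the coefficient of $K$ is $O(1+\delta/\sqrt\epsilon+\mathbb E[D\wedge\theta])$. Delays may have infinite mean, and a fraction $b^{-q'/2}$ of the replies may be lost altogether. In Theorems 1 and 2, any known upper bound on $\mathcal T_q$ may be used in its place.

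### 5.2 Convergence Analysis of AsyRW-ADMM+

**Lemma 6.** *Every run of Algorithm 2 satisfies*

$$\sum_t\|G_t-\nabla f(x_{t_0})\|^2\le2000L^2\,\mathcal T_q(D)^2\sum_t\|s_t\|^2 .$$

**Theorem 2.** *In the finite-sum setting, let Assumptions 1 and 3–5 hold. Set $\ell=1000L\big(\sqrt n+\mathcal T_q(D)\big)$ and choose $T$ as in Lemma 2. Then Algorithm 2 returns an $\epsilon$-approximate stationary point, and its number of ticks is*

$$O\Big(n+D_1+K\big(\sqrt n+\mathcal T_q(D)\big)\Big).$$

**Remark 2.** The largest delay $D_1$ is paid once. For $q=2$, the effective delay is within a factor 2 of $\max_jD_j\sqrt{j/n}$.

Theorem 2 of [Jiang *et al.*, 2026] gives $O\big(n+K(\sqrt n+\min\{D_1,n\})\big)$ evaluations, without charging for the time spent waiting for full gradients. Under that convention we may take $G_t$ exact. Lemmas 1, 2 and 4 then give $O\big(n+K(\sqrt n+\mathcal W_2(D\wedge n))\big)$ evaluations. This is never worse, and it can be better by a factor of order $\sqrt n$ (Section 6).

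### 5.3 Lower Bounds

A *method* is any randomized procedure that follows the protocol of Section 3. It may query arbitrary points, receive function values with the gradients, and know the deadline function.

**Theorem 3.** *There are universal constants $K_0,c_0>0$ such that the following holds for all $K\ge K_0$, all $q\in[2,\infty]$ and every $D$. Suppose a method returns an $\epsilon$-approximate stationary point on every instance satisfying the assumptions, in every dimension. Then its worst-case expected number of ticks is:*

*(i) in the finite-sum setting,*
$$\Omega\Big(n+D_1+K\big(\sqrt n+\mathcal W_q(D)\big)\Big);$$

*(ii) in the online setting, if $b_-:=c_0\sigma^2/\epsilon\ge4$ and $\theta_-:=\theta(b_-)$,*
$$\Omega\Big(b_-+\theta_-+K\big(\sqrt{b_-}+\mathcal W_q(D\wedge\theta_-)\big)\Big).$$

*If $\theta_-=\infty$, there is no finite bound.*

**Remark 3.** For $q=2$, Theorem 2 is optimal up to a universal constant for every $D$. Theorem 1 is optimal in the same sense, up to a constant rescaling of $\epsilon$ inside the quantile. For $q>2$, Lemma 1 leaves a factor of order at most $(1+\log n)^{1/2-1/q}$, or $(1+\log b)^{1/2-1/q}$, in the delay term. We do not close this gap for general $D$.

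## 6 Examples

### 6.1 A Few Slow Components

Let $q=2$. By Theorems 2 and 3, the delay-free complexity $O(n+\sqrt nK)$ is attainable for all $K\ge K_0$ if and only if

$$D_j=O(n/\sqrt j)\quad\text{uniformly in }j .$$

For $D_j=\lfloor n/\sqrt j\rfloor$, bounds based on the largest delay give only $O(nK)$. Even the root-mean-square delay is too large here, since it is of order $\sqrt{n\log n}$.

### 6.2 Heavy-Tailed Delays

Suppose $\mathbb P(D>u)\asymp u^{-\alpha}$ as $u\to\infty$, and keep $L,\Delta,\sigma>0$ and $D$ fixed as $\epsilon\to0$. Then $\theta\asymp b^{q'/(2\alpha)}$.

If $\alpha<q'$, both $\mathcal W_q(D\wedge\theta)$ and $\|D\wedge\theta\|_{L^{q'}}$ are of order $\theta^{1-\alpha/q'}\asymp b^{q'/(2\alpha)-1/2}$. If $\alpha\ge q'$, both are $O(\log b)$. Lemma 1 and Theorems 1 and 3 therefore give, for every $\alpha>0$ and $q\in[2,\infty]$, the exact online complexity

$$\Theta\Big(\epsilon^{-\max\{\frac32,\ \frac12+\frac{q'}{2\alpha}\}}\Big).$$

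The delay-free rate $\epsilon^{-3/2}$ survives exactly when $\alpha\ge1/2$ for $q=\infty$, and exactly when $\alpha\ge1$ for $q=2$.

## 7 Conclusions

We have shown that asynchronous stochastic ADMM can keep the optimal serial sample complexity while paying only an effective delay, even when delays depend on the data. Under mean-square smoothness this determines the optimal running time for every delay distribution, in the sense of Remark 3. The logarithmic gap for $q>2$ remains open. Our methods also retain the rank assumption of [AsyDS], and their parameters require a bound on the delay distribution.

## A Supplementary Materials

### A.1 The Effective Delay

*Proof of Lemma 1.* For the lower bound, take $Y=D$ and let $Z$ be the normalized indicator of $\{D\ge u\}$. The bound $\mathcal T_q\le\|D\|_{L^{q'}}$ follows from $\min(Y,Y')^2\le YY'$ and Hölder's inequality. For $q=\infty$, the pair $Z=1$, $Y=D$ is optimal.

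For the remaining bound, let $Q$ be the nonincreasing rearrangement of $D$ on $(0,1)$. After enlarging the probability space, $Y\le Q(U)$ for a uniform variable $U$. Put $z(s)=\mathbb E[Z\mid U=s]$ and $\bar z(s)=\frac1s\int_0^sz$. Then

$$\mathbb E[ZZ'\min(Y,Y')^2]\le2\int_0^1z(s)\,\bar z(s)\,sQ(s)^2\,ds .$$

We have $\|z\|_{L^q}\le1$, and Hardy's inequality gives $\|\bar z\|_{L^q}\le q'\le2$. Since $\mathbb P(D\ge Q(s))\ge\max(s,p_0)$,

$$sQ(s)^2\le\mathcal W_q^2\max(s,p_0)^{-(1-2/q)} .$$

Hölder's inequality with exponents $q,q,(1-2/q)^{-1}$ now bounds the expectation by $4\mathcal W_q^2(1+\log\frac1{p_0})^{1-2/q}$. ∎

We record two consequences of Definition 2. If $Z\ge0$ and $Y\preceq D$, then

$$u^2\big(\mathbb E[Z\mathbf 1_{Y\ge u}]\big)^2\le\mathcal T_q(D)^2\|Z\|_{L^q}^2,\qquad\sum_{l\ge0}4^l\big(\mathbb E[Z\mathbf 1_{Y\ge2^l}]\big)^2\le\tfrac43\mathcal T_q(D)^2\|Z\|_{L^q}^2 .\tag{7}$$

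To see this, write each square as an expectation over two independent copies, and use $\sum_{2^l\le u}4^l\le\frac43u^2$.

### A.2 Theoretical Analysis of the ADMM Step

*Proof of Lemma 2.* By Jensen's inequality, $f$ is $L$-smooth. Write $r=Ax+By-c$. Let $\mathcal L_t$ be the value of

$$f(x)+h(y)-\langle\lambda,r\rangle+\tfrac\rho2\|r\|^2$$

at $(x_t,y_t,\lambda_t)$. Let $\mathcal M_t$ be the same function with $f(x)$ replaced by $f(x_t)+\langle v_t,x-x_t\rangle+\frac\ell2\|x-x_t\|^2$. Denote the changes in one sweep by $\delta x,\delta y,\delta\lambda$.

*One sweep.* The smooth part of $\mathcal M_t$ is $\frac\mu2$-smooth in $y$, so the $y$-update lowers $\mathcal M_t$ by at least $\frac\mu4\|\delta y\|^2$. The $x$-update lowers it by $\frac\ell2\|\delta x\|^2+\frac\rho2\|A\delta x\|^2$. The $\lambda$-update raises it by $\|\delta\lambda\|^2/\rho$. Since $a\|\delta\lambda\|^2\le\|A^T\delta\lambda\|^2$, the total change is at most

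$$-P-\tfrac\ell2\|\delta x\|^2+\tfrac1{128\ell}\|A^T\delta\lambda\|^2 .$$

The optimality condition of the $x$-update is

$$A^T\lambda^+=v_t+\ell(x^+-x_t).\tag{8}$$

Hence $A^T\delta\lambda=\ell\,\delta x$ in every sweep of an iteration except the first. In the first sweep of iteration 0, the choice of $\lambda_0$ makes $A^T\delta\lambda$ an orthogonal projection of $\ell\,\delta x$. In the first sweep of iteration $t\ge1$, we have $A^T\delta\lambda=\ell\,\delta x+v_t-v_{t-1}-\ell s_{t-1}$, so

$$\|A^T\delta\lambda\|^2\le4\big(\ell^2\|\delta x\|^2+4\ell^2\|s_{t-1}\|^2+\|e_t\|^2+\|e_{t-1}\|^2\big).$$

*One iteration.* At the start of iteration $t$, $\mathcal M_t$ equals $\mathcal L_t$. At its end,

$$\mathcal L_{t+1}-\mathcal M_t\le-\langle e_t,s_t\rangle-\tfrac{\ell-L}2\|s_t\|^2\le\tfrac2\ell\|e_t\|^2-\tfrac\ell4\|s_t\|^2 .$$

Let $\Pi_t$ be the sum of $P$ over the sweeps of iteration $t$, and set $s_{-1}=e_{-1}=0$. Then

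$$\mathcal L_{t+1}-\mathcal L_t\le-\Pi_t-\tfrac\ell4\|s_t\|^2+\tfrac\ell8\|s_{t-1}\|^2+\tfrac2\ell\|e_t\|^2+\tfrac1{32\ell}\big(\|e_t\|^2+\|e_{t-1}\|^2\big).\tag{9}$$

*A lower bound on $\mathcal L_T$.* Equation (8) gives

$$\|\nabla f(x_{t+1})-A^T\lambda_{t+1}\|^2\le2\|e_t\|^2+8\ell^2\|s_t\|^2 .\tag{10}$$

Let $w=A^T(AA^T)^{-1}r_T$. The point $(x_T-w,y_T)$ is feasible, and $\|r_T\|^2\ge a\|w\|^2$. By smoothness,

$$\mathcal L_T\ge F^*+\langle\nabla f(x_T)-A^T\lambda_T,w\rangle+\tfrac{\rho a-L}2\|w\|^2\ge F^*-\frac{2\|e_{T-1}\|^2+8\ell^2\|s_{T-1}\|^2}{510\,\ell}.$$

Summing (9) and using $\mathcal L_0\le F^*+\Delta$, we obtain

$$\sum_t\Pi_t+\tfrac\ell8\sum_t\|s_t\|^2\le\Delta+\tfrac3\ell\sum_t\|e_t\|^2 .\tag{11}$$

This holds for every horizon and any positive numbers of sweeps. In particular, the test (3) is eventually met in each iteration.

*Stationarity.* The optimality condition of the $y$-update gives

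$$\rho B^TA\,\delta x-(\mu I-\rho B^TB)\,\delta y\ \in\ \partial h(y^+)-B^T\lambda^+ .$$

The squared norm of this vector is at most $\mu\rho\|A\delta x\|^2+2\mu^2\|\delta y\|^2\le8\mu P$. Also $\|r^+\|^2\le P/\rho$. By (3) and (10),

$$\mathcal R(x_{t+1},y_{t+1},\lambda_{t+1})\le\tfrac\epsilon2+2\|e_t\|^2+8\ell^2\|s_t\|^2 .$$

Put $V=\epsilon/2000$. Inserting (6) into (11) gives

$$\sum_t\mathbb E\Pi_t+\tfrac\ell{16}\sum_t\mathbb E\|s_t\|^2\le\Delta+\tfrac{3TV}\ell=O(T\epsilon/\ell).$$

The expected residual of the output is thus at most $\frac\epsilon2+\frac{144\ell\Delta}T+434V\le\epsilon$.

Every sweep except the last of its iteration violates (3). The expected number of sweeps is therefore $T+O\big(T(\mu+1/\rho)/\ell\big)$, which is the stated bound. ∎

### A.3 Theoretical Analysis of the Weights

*Proof of Lemma 3.* Group the indices with $d_i\ge1$ into classes

$$C_{l,j}=\{i:\ 2^l\le d_i<2^{l+1},\ \ j2^l\le t_i<(j+1)2^l\}.$$

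Define

$$N_{l,j}=\sum_{i\in C_{l,j}}\|g_i\|,\qquad X_l^2=2^l\sum_jN_{l,j}^2,\qquad F_l=\sum_j\sum_{i\in C_{l,j}}\psi_{t_i,d_i}\,g_i .$$

For $i\in C_{l,j}$, the points $t_i$, $t_i+d_i$ and $t_i+2d_i$ lie in $I^*_{l,j}=[j2^l,(j+5)2^l)$. The partial sums of $\psi_{t_i,d_i}$ vanish outside $I^*_{l,j}$ and are bounded by $2^{l+1}$. For fixed $l$, each $t$ lies in five of these intervals. So $S_l(t)=\sum_{u<t}F_l(u)$ satisfies

$$\|S_l(t)\|^2\le20\cdot4^l\sum_{j:\ t\in I^*_{l,j}}N_{l,j}^2 .\tag{12}$$

For the inner product summed over time,

$$\langle F_l,\psi_{t',d}\,g\rangle=\big\langle S_l(t')-2S_l(t'+d)+S_l(t'+2d),\,g\big\rangle .$$

It follows that, for $l\le l'$,

$$|\langle F_l,F_{l'}\rangle|\le4\sum_{j'}N_{l',j'}\max_{t\in I^*_{l',j'}}\|S_l(t)\| .$$

Each $I^*_{l,j}$ meets at most ten of the intervals $I^*_{l',j'}$. By (12), the squares of these maxima sum to at most $200\cdot2^lX_l^2$. The Cauchy–Schwarz inequality gives

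$$|\langle F_l,F_{l'}\rangle|\le57\cdot2^{-(l'-l)/2}X_lX_{l'} .$$

Since $\sum_{j\in\mathbb Z}2^{-|j|/2}<6$, summing over $l$ and $l'$ yields $\|\sum_lF_l\|^2\le400\sum_lX_l^2$. ∎

*Proof of Lemma 4.* All quantities are square integrable, by induction on $t$. Indeed, (11) controls $s_t$ through $e_0,\dots,e_t$. In turn, $e_{t+1}$ is controlled in $L^2$ by the earlier steps, using Assumption 1 and, for Algorithm 1, Lemma 5.

Fix an epoch, and let $S$ be the sum of $\mathbb E\|s_j\|^2$ over its iterations. Let $\mathcal F_j$ be the history just before $\xi_j$ is drawn. If $g_j$ does not arrive within the epoch, redefine its lag $d_j$ as though it arrived just after the epoch ends. This changes no $v_t$. Since each iteration takes a tick,

$$d_j\le Y_j:=\tau(\xi_j;x_{j+1},x_j)\wedge m .$$

By (5),

$$e_t=\big(G_t-\nabla f(x_{t_0})\big)+\sum_{j=t_0}^{t-1}\big(g_j-\mathbb E[g_j\mid\mathcal F_j]\big)+\sum_j\psi_{j+1,d_j}(t)\,g_j .$$

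The second term is a martingale. Its second moments sum to at most $mL^2S$ over the epoch.

We apply Lemma 3 to the third term on each run separately, and then replace $d_j$ by $Y_j$ on the right-hand side. After this step the arrival times no longer appear. Put $U_{j,l}=\|g_j\|\mathbf 1_{Y_j\ge2^l}$ and $\bar U_{j,l}=\mathbb E[U_{j,l}\mid\mathcal F_j]$. The variables $U_{j,l}-\bar U_{j,l}$ are martingale differences in $j$. Hence, for $I\in\mathcal I_l$,

$$\mathbb E\Big(\sum_{j+1\in I}U_{j,l}\Big)^2\le2^{l+1}\sum_{j+1\in I}\mathbb E\bar U_{j,l}^2+2\sum_{j+1\in I}\mathbb EU_{j,l}^2 .$$

Assumptions 1 and 5 and inequality (7), applied conditionally on $\mathcal F_j$, give

$$\sum_l4^l\bar U_{j,l}^2\le\tfrac43\mathcal T_q(D\wedge m)^2L^2\|s_j\|^2 .$$

Also $\sum_l2^lU_{j,l}^2\le2m\|g_j\|^2$. The third term therefore contributes at most $400\big(\frac83\mathcal T_q(D\wedge m)^2+4m\big)L^2S$. Adding the three contributions with a factor 3 and summing over epochs proves the lemma. ∎

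### A.4 Theoretical Analysis of AsyRW-ADMM

*Proof of Lemma 5.* Condition on the history before the epoch, and write $z=x_{t_0}$. Since $\mathbb P(D>\theta)\le\frac12$, each attempt to obtain $\hat g$ succeeds with conditional probability at least $\frac12$. The squared error of $\hat g$ is at most the sum of the squared errors of all attempts. Hence $E=\|\hat g-\nabla f(z)\|$ satisfies $\mathbb EE^2\le2\sigma^2$.

For the $b$ later samples, let $Z_i=\nabla f_{\xi_i}(z)-\nabla f(z)$ and $V_i=(\|Z_i\|+E)\mathbf 1_{\tau(\xi_i;z,z)>\theta}$. Only tasks whose deadline exceeds $\theta$ can be missing, so

$$\|G_t-\nabla f(z)\|\le\Big\|\frac1b\sum_iZ_i\Big\|+\frac1b\sum_iV_i .$$

Given $\hat g$, the $V_i$ are independent and identically distributed. Their second moment is at most $(\sigma+E)^2$. By Hölder's inequality, their mean is at most $(\sigma+E)\,\mathbb P(D>\theta)^{1/q'}\le(\sigma+E)/\sqrt b$. Their average thus has second moment at most $2\mathbb E(\sigma+E)^2/b\le12\sigma^2/b$. The total is at most $2\sigma^2/b+24\sigma^2/b$. ∎

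*Proof of Theorem 1.* Write $\mathcal T=\mathcal T_q(D\wedge\theta)$. By the minimality of $\theta$, we have $\mathbb P(D\ge\theta)\ge b^{-q'/2}$. Lemma 1 then gives $\theta\le\sqrt b\,\mathcal T$, and so $m\le\sqrt b(\sqrt b+\mathcal T)$.

Next,

$$\min(Y,Y',m)^2\le\min(Y,Y',\theta)^2+m^2\,\mathbf 1_{Y>\theta}\mathbf 1_{Y'>\theta}.$$

With Hölder's inequality this gives $\mathcal T_q(D\wedge m)^2\le\mathcal T^2+m^2/b$. Therefore

$$m+\mathcal T_q(D\wedge m)^2\le3(\sqrt b+\mathcal T)^2 .$$

Lemmas 4 and 5 now yield (6), because $15000\le1000^2/49$ and $78\sigma^2/b\le\epsilon/2000$. Lemma 2 gives the required accuracy.

Step 1 takes at most $2(\theta+1)+b+\theta\le3m$ ticks in expectation, and it is executed at most $1+T/m$ times. The expected total is at most $3m+4T$. ∎

### A.5 Theoretical Analysis of AsyRW-ADMM+

*Proof of Lemma 6.* Let $d_{s,i}$ be the lag of $\gamma_{s,i}$, truncated at the end of the run, and let $Y_{s,i}$ be its deadline. With ideal weights, the sum defining $G_t$ telescopes to $\nabla f(x_{t_0})$. Thus

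$$G_t-\nabla f(x_{t_0})=\sum_{s,i}\psi_{sn,\,d_{s,i}}(t)\,\gamma_{s,i}.$$

Because the master idles for $n$ ticks, $d_{s,i}\ge2^l$ implies $Y_{s,i}\ge\max(2^l,n)$. Put $H_s(u)=\sum_i\|\gamma_{s,i}\|\mathbf 1_{Y_{s,i}\ge u}$.

An interval in $\mathcal I_l$ contains at most one multiple of $n$ if $2^l<n$, and at most $2^{l+1}/n$ multiples otherwise. By Lemma 3 and the Cauchy–Schwarz inequality,

$$\sum_t\|G_t-\nabla f(x_{t_0})\|^2\le\frac{800}n\sum_s\Big(n^2H_s(n)^2+\sum_l4^lH_s(2^l)^2\Big).$$

For fixed $s$, the $n$ tasks share one pair of points. Assumptions 1 and 5 therefore allow us to apply (7) with $i$ uniform, $Z=n\|\gamma_{s,i}\|$ and $Y=Y_{s,i}$. The bracket is at most $\frac73\mathcal T_q(D)^2L^2\|x_{sn}-x_{(s-1)n}\|^2$. Finally, $\sum_s\|x_{sn}-x_{(s-1)n}\|^2\le n\sum_t\|s_t\|^2$. ∎

*Proof of Theorem 2.* Lemmas 4 and 6 give

$$\sum_t\mathbb E\|e_t\|^2\le11000L^2\big(n+\mathcal T_q(D)^2\big)\sum_t\mathbb E\|s_t\|^2 .$$

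So (6) holds and Lemma 2 applies. The first full gradient takes at most $n+D_1$ ticks. Step 1 takes $2n$ ticks and is executed at most $T/n$ times. The total is at most $n+D_1+3T$. ∎

### A.6 Theoretical Analysis of the Lower Bounds

*Proof of Theorem 3.* Take $k=1$, $h=0$, $A=I$, $B=-I$, $c=0$ and $x_0=y_0=0$. Then $\mathcal R\ge\frac12\|\nabla f(x)\|^2$. Let $T_0$ be eight times the worst-case expected cost, which we may assume finite. By Markov's inequality, with probability at least $\frac34$ the method stops within $T_0$ ticks at a point with $\|\nabla f\|\le4\sqrt\epsilon$. We bound $T_0$ from below. Set $\gamma=25\sqrt\epsilon$.

**Step 1: two noise models.** Let $u_1,\dots,u_J$ be independent and uniform on $\{\pm\nu^{-1/2}\}^\nu$. A sample $\xi$ determines unbiased copies $\tilde u_j$ of these vectors, in one of two ways.

- **(a) Slow samples.** Fix an integer $d\ge0$ with $p=\mathbb P(D\ge d)>0$, and declare a set of samples of mass $p$ slow. Slow samples have $\tilde u_j=u_j/p$ and delay exactly $d$. The others have $\tilde u_j=0$ and delay 0. Put $R=p^{-1/q'}$ and $N=1$.
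- **(b) Biased signs** (online setting only). Fix $R\ge2$. Multiply the coordinates of $Ru_j$ by independent signs of mean $1/R$ to obtain $\tilde u_j$. All delays are 0. Put $N=\lfloor10^{-4}R^2\rfloor+1$.

In both models Assumption 5 holds, $\|\tilde u_j\|$ does not depend on $j$, and $\|\tilde u_j\|_{L^q}=R$.

**Step 2: a scalar instance.** Take $J=\nu=1$ and $f_\xi(x)=\frac L2x^2-\gamma\tilde u_1x$. The gap is at most $\Delta$ when $K\ge313$, and the noise has $L^q$ norm at most $2\gamma R$. A successful output determines the sign $u_1$.

In model (a), nothing about this sign is available during the first $d+1$ ticks. In model (b), the two possible laws of one copy have Kullback–Leibler divergence at most $3/R^2$, so Pinsker's inequality applies. Hence

$$T_0\ge d+1\ \text{ in (a)},\qquad T_0\gtrsim R^2\ \text{ in (b)}.\tag{13}$$

**Step 3: a chain instance.** Fix smooth functions $\chi,\varphi:\mathbb R\to[0,1]$. The function $\chi$ equals 1 on $[-1,1]$ and vanishes outside $(-2,2)$. The function $\varphi$ is nondecreasing, vanishes on $(-\infty,\frac1{16}]$, and equals 1 on $[\frac18,\infty)$.

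The variables are $\omega\in\mathbb R$ and $\zeta_1,\dots,\zeta_J\in\mathbb R^\nu$, with $J\ge3$. Put

$$\pi_j=\frac{\zeta_j}{\sqrt{1+\|\zeta_j\|^2}},\qquad o_j=\langle u_j,\pi_j\rangle ,$$

with the conventions $o_j=1$ for $j\le0$ and $o_j=0$ for $j>J$. Define

$$U=\int_{-1}^\omega\sum_{j\in\mathbb Z}\chi(z-j)\big(1-2\varphi(o_j/2)\big)\,dz,\qquad\Gamma=\sum_{j\in\mathbb Z}\chi\big(\tfrac{\omega-j}2\big)\varphi(o_j),$$

$$H_\xi=\sum_{j=1}^J\chi\big(\tfrac{\omega-j}2\big)\big(1+\langle\tilde u_j,\pi_j\rangle\big),\qquad\Phi_\xi=\Lambda U+\sum_{j=1}^J\sqrt{1+\|\zeta_j\|^2}-\Gamma H_\xi .$$

Let $H=\mathbb E_\xi H_\xi\ge0$ and $\Phi=\mathbb E_\xi\Phi_\xi$. At any $\omega$, the sums $\Gamma$ and $H_\xi$ have at most eight nonzero terms. We can therefore fix a universal constant $\Lambda\ge1+\sup|\partial_\omega(\Gamma H)|$.

The map $\zeta_j\mapsto\pi_j$ and its first two derivatives are bounded independently of $\nu$. The Hessian of $U$ in $\zeta$ is block diagonal, with coefficients $\int_{-1}^\omega\chi(z-j)\,dz\in[0,4]$. The derivative $\partial_\omega U$ involves at most four blocks. Consequently, for a universal $C_1\ge1$:

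- $\nabla\Phi_\xi$ is $C_1(1+\|\tilde u_1\|)$-Lipschitz;
- $\|\nabla\Phi_\xi-\nabla\Phi\|\le C_1(1+\|\tilde u_1\|)$;
- $\Phi(0)-\inf\Phi\le C_1J$.

For the last item, note that the integrand of $U$ is bounded by 4 in absolute value, is negative for $z\le-1$, and is positive for $z\ge J+2$. Thus $U\ge-4(J+3)$.

Say that a point *hits* $j$ if $o_j>\frac1{16}$. We claim that

$$\|\nabla\Phi\|<\tfrac15\quad\Longrightarrow\quad\text{the point hits some }j\in\{J-2,J-1,J\}.\tag{14}$$

Let $I=\{j\in\mathbb Z:|\omega-j|<2\}$. If $o_j\ge\frac14$ throughout $I$, then $\partial_\omega\Phi\le-1$. If $o_j\le\frac18$ throughout $I$, then $\partial_\omega\Phi\ge1$. So there are $j,j'\in I$ with $o_j>\frac18$ and $o_{j'}<\frac14$. In particular, $j\le J$, $j'\ge1$ and $\Gamma\ge1$.

Suppose $j'\le J$. Both $U$ and $-\Gamma H$ are nonincreasing in $o_{j'}$, and $-\partial\Phi/\partial o_{j'}\ge\Gamma\ge1$. Dropping the index $j'$, we get

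$$\nabla_\zeta\Phi=\pi-\beta(u-o\,\pi)\qquad\text{with }\ \beta\ge(1+\|\zeta\|^2)^{-1/2}.$$

If $\beta<\frac12$, then $\|\pi\|>\sqrt3/2$. Since $\|u-o\pi\|\le1$, this gives $\|\nabla_\zeta\Phi\|>\frac15$. If $\beta\ge\frac12$, then $\langle\nabla_\zeta\Phi,u\rangle\le o-\frac12(1-o^2)\le-\frac7{32}$. Both cases contradict $\|\nabla\Phi\|<\frac15$. Hence $j'>J$, so $j\ge J-2$, which proves (14).

**Step 4: scaling.** Set

$$f_\xi(x)=\gamma r\,\Phi_\xi(x/r),\qquad r=\frac{2C_1\gamma R}L,\qquad J=\Big\lfloor\frac K{1250\,C_1^2R}\Big\rfloor .$$

Assumptions 1 and 3 hold. Assumption 2 holds, here and in Step 2, whenever $R^2\le b_-$ with $c_0=(50C_1)^{-2}$. Since $4\sqrt\epsilon<\gamma/5$, a successful output must hit an index at least $J-2$. Here and below, points are understood after division by $r$.

**Step 5: what the replies reveal.** Say that a reply *exposes* $j$ if $\tilde u_j\ne0$ and, at one of its two points, $\Gamma>0$ and $|\omega-j|<4$. That point then hits some index at least $j-7$. One reply exposes at most 16 indices. We treat the output as one more submitted point.

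We claim that the following event has probability tending to 1 as $\nu\to\infty$:

> Within $T_0$ ticks, no $j\in\{1,\dots,J\}$ is hit before $N$ replies exposing $j$ have been delivered.

Fix $j$. Consider a modified run in which $\varphi(o_j)$ and $\varphi(o_j/2)$ are replaced by 0, and which stops when the $N$-th reply exposing $j$ is delivered. Until it stops, it submits the same points as the true run, up to and including the first point that hits $j$.

Since $\Gamma\ge0$, we have $\nabla\Gamma=0$ wherever $\Gamma=0$. A modified reply that does not expose $j$ therefore does not depend on $u_j$. So the points of the modified run depend on $u_j$ only through $N-1$ independent copies $\tilde u_j$, which we may draw in advance.

Given these copies, the coordinates of $u_j$ are independent. Let $\bar u$ be the conditional mean of $u_j$. In model (a), $\bar u=0$. In model (b), each coordinate of $\sqrt\nu\,\bar u$ equals $\tanh(S\operatorname{artanh}(1/R))$, where $S$ is the sum of the $N-1$ observed signs. Its second moment is at most

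$$\frac2{R^2}\Big(N-1+\frac{(N-1)^2}{R^2}\Big)<\frac1{32^2}.$$

By the law of large numbers, $\|\bar u\|\le\frac1{32}$ with probability tending to 1. On that event, Hoeffding's inequality shows that each submitted point hits $j$ with probability at most $e^{-\nu/2048}$. A union bound over the $J$ indices and at most $2T_0+1$ points proves the claim.

**Step 6: counting.** For large $\nu$, success and the event of Step 5 occur together with positive probability. Consider such a run.

In model (a), the first hit of an index at least $i\ge1$ comes at least $d+1$ ticks after a hit of an index at least $i-7$. Hence $T_0\ge(d+1)(J-2)/7$.

In model (b), the largest index hit so far grows by at most 7 at a time. So at least $(J-2)/7$ indices are each exposed $N$ times, and $T_0\ge N(J-2)/112$.

If the value of $J$ in Step 4 is less than 3, then $K/R=O(1)$ and (13) suffices. In all cases,

$$T_0\gtrsim(d+1)\big(1+K\,\mathbb P(D\ge d)^{1/q'}\big)\ \text{ in (a)},\qquad T_0\gtrsim R^2+KR\ \text{ in (b)}.\tag{15}$$

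*Part (ii).* Use model (b) with $R=\sqrt{b_-}$, and model (a) with each integer $d\le\theta_-$. For such $d$ we have $\mathbb P(D\ge d)\ge b_-^{-q'/2}$, so $R^2\le b_-$ as required. The largest of the bounds (15) gives the claim. If $\theta_-=\infty$, then $d$ can be arbitrarily large.

*Part (i).* There is no noise constraint, so every $d\le D_1$ is allowed in model (a). This gives $T_0\gtrsim1+D_1+K(1+\mathcal W_q(D))$.

For the remaining term we use Theorem 3.1 of [Peng *et al.*, 2026]. It provides universal constants $n_0,c_1,p_1>0$ with the following property. Let $n\ge n_0$ and $\varepsilon^2\le c_1L\Delta$. Suppose a randomized IFO method finds a point with $\|\nabla f\|\le\varepsilon$, with a fixed failure probability below $p_1$, on every average of $n$ $L$-smooth functions with gap at most $\Delta$. Then it needs $\Omega(n+\sqrt nL\Delta/\varepsilon^2)$ calls.

These instances satisfy Assumption 1 for every $q$, and one task amounts to two calls. Apply the theorem with zero delays and with $\varepsilon^2$ a large constant multiple of $\epsilon$, using Markov's inequality for both the accuracy and the running time. This gives the lower bound $\Omega(n+\sqrt nK)$ once $K_0$ is large enough. For $n<n_0$, the same bound follows from $T_0\gtrsim1+K$. ∎
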